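\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\highlight}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Convergence Proof for\\ Neural Tangent Kernel Empowered Federated Learning}
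\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In neural tangent kernel empowered federated learning (NTK-FL), clients upload Jacobians and the server evolves the model in closed form. The main theorem of Yue et al.\ states that, for a two-layer ReLU network, the residual decays geometrically in the number of update steps. We give a one-page proof. Its only lemma traps every kernel that can occur during a round between two fixed averages of indicators. This replaces the separate estimates for the initial kernel, the activation flips and the kernel drift. The proof keeps the stated width and decay rate. It covers the closed-form prediction, the network at the NTK-FL weights, and gradient descent. In the last two cases, the constant in the learning rate depends on the largest allowed number of steps and on the scale of the labels and weights. We show by example that the theorem is false without this dependence.
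\end{abstract}

\section{Introduction}

Federated learning (FL) trains one model on data that stay with many clients \citep{mcmahan}. In the NTK-FL scheme of \citet{yue}, the server assembles an empirical neural tangent kernel (NTK) from the clients' Jacobians and uses it to take many update steps in a single communication round.

Theorem~1 of \citet{yue} is the guarantee for this scheme. Consider a round with $N$ examples, and let $\lambda$ be the least eigenvalue of the infinite-width kernel. The theorem takes a learning rate $\eta=O(\lambda/N)$ and a width $n=\Omega\big(N^2\lambda^{-2}\ln(N^2/\delta)\big)$. It asserts that, with probability at least $1-\delta$, the residual $\e_t$ after the selected number $t$ of steps satisfies
\begin{equation}\label{eq:claim}
\|\e_t\|^2\leqslant\Big(1-\frac{\eta\lambda}{2N}\Big)^{t}\|\e_0\|^2 .
\end{equation}

The original proof uses three probabilistic lemmas. It splits the neurons according to whether their activations can flip, expands the squared residual, and estimates four terms. It also leaves two points open. It assumes that the weights stay near their broadcast values without verifying this. Moreover, it follows gradient descent, whereas NTK-FL freezes the Jacobian.

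Our contributions are the following.
\begin{itemize}
\item We prove the theorem from one lemma and the triangle inequality. No flips are counted, the neurons are not split, and no square is expanded. The only probabilistic tools are the scalar Hoeffding and Chernoff bounds.
\item The same argument settles both open points. It controls the movement of the weights, and it applies to the network that NTK-FL actually broadcasts.
\item We make the hidden constants explicit, and we show that for the nonlinear network they cannot be absolute. The counterexample is not needed for the proof of the theorem.
\end{itemize}

\section{Related Work}

\highlight{Neural Tangent Kernel.}
The kernel is due to \citet{jacot}, and NTK-FL uses the linearized dynamics of \citet{lee}. The proof of \citet{yue} follows \citet{du}, whose analysis was sharpened by \citet{song}. These proofs first concentrate the kernel at initialization and then bound its drift by counting activation flips. We borrow from \citet{du} the entrywise use of Hoeffding's inequality and the induction that keeps each neuron in a small ball. For the closed-form prediction alone, \eqref{eq:claim} already follows from their Lemma~3.1, so the work lies in the nonlinear cases.

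\highlight{Other Convergence Proofs.}
The closest argument is that of \citet{oymak}. They write a gradient step as an exact linear recursion with an averaged Jacobian, and our identity \eqref{eq:secant} is their device. They treat the Jacobian at initialization and its perturbation separately. Our simplification is to obtain both from a single two-sided bound. This is an instance of bracketing, the classical method behind the Glivenko--Cantelli theorem \citep[Chapter~19]{vdv}.

Three other approaches concern different models. The short proof of \citet{nguyen} needs a trained output layer, which is frozen here. \citet{munteanu} state a width of order $N^2/\lambda^2$, but use paired initial weights and another normalization. The machine-checked proof of \citet{zhu} treats gradient flow with smooth activations. In the lazy training setting, \citet{boix} give tight conditions relating the training time to the validity of the NTK approximation. Our Theorem~\ref{th:lower} is in the same spirit.

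\highlight{Kernel Methods in Federated Learning.}
\citet{huang} analyze federated averaging through the NTK. \citet{thompson} extend NTK-FL to decentralized networks. They prove a bound on the gradient norm in which the NTK approximation error enters as a parameter.

\section{Background and Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\ind(\cdot)$ for an indicator. The analysis concerns one communication round $k$, whose index we mostly suppress. The selected clients together hold fixed examples $(\x_i,y_i)\in\mathbb{R}^d\times\mathbb{R}$, $i=1,\dots,N$.

\subsection{Neural Network Model}

Let $\sigma(z)=\max(z,0)$. The network has trainable weights $\w=(\vv_1,\dots,\vv_n)$, frozen signs $c_r$, and output
\[
f(\w;\x)=\frac1{\sqrt n}\sum_{r=1}^n c_r\,\sigma(\langle\vv_r,\x\rangle).
\]
Neuron $r$ is \emph{active} on $\x$ if $\langle\vv_r,\x\rangle\geqslant0$. Let $\f(\w)\in\mathbb{R}^N$ be the vector of outputs on the examples. Its Jacobian $\J(\w)\in\mathbb{R}^{N\times nd}$ has $(i,r)$ block $n^{-1/2}c_r\ind(\langle\vv_r,\x_i\rangle\geqslant0)\,\x_i^\top$. For the broadcast weight $\w_0=(\vv_1^0,\dots,\vv_n^0)$, put
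\[
\HH=\J(\w_0)\J(\w_0)^\top,\qquad \e_0=\f(\w_0)-\y,\qquad \g_t=\exp(-\eta t\HH/N)\,\e_0 .
\]

\subsection{NTK-FL Update}

In \citet{yue}, the residual after $t$ steps can be read in three ways. We treat all three.
\begin{itemize}
\item[(a)] \emph{Function evolution.} Here $\e_t=\g_t$, the residual of the server's closed-form prediction.
\item[(b)] \emph{Weight evolution.} Here $\e_t=\f(\w_t)-\y$ with $\w_t=\w_0-\frac\eta N\J(\w_0)^\top\sum_{u=0}^{t-1}\g_u$. This is the network broadcast in the next round.
\item[(c)] \emph{Gradient descent.} Here $\e_t=\f(\w_t)-\y$ with $\w_{t+1}=\w_t-\frac\eta N\J(\w_t)^\top\e_t$. This is the sequence analyzed in the original proof.
\end{itemize}
The server selects the number of steps $t^{(k)}$ by minimizing the loss over a finite grid fixed in advance. We denote the largest grid value by $T$.

\section{Analysis of Algorithm}

We use the assumptions of \citet{yue}, with the usual independence made explicit.

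\begin{Assumption}\label{as:1}
The vectors $\vv^0_r$ have law $\mathcal N(0,\Sigma)$, where $\lambda_{\min}(\Sigma)\geqslant\alpha^2$ and $\alpha>0$. The signs $c_r$ are uniform on $\{-1,1\}$. All these variables are independent.
\end{Assumption}

\begin{Assumption}\label{as:2}
Every input has $\|\x_i\|=1$.
\end{Assumption}

\begin{Assumption}\label{as:3}
The matrix $\HH_\infty=\E\,\HH$ has least eigenvalue $\lambda>0$.
\end{Assumption}

The diagonal entries of $\HH_\infty$ equal $1/2$, so $\lambda\leqslant1/2$. The scale of the weights and labels enters through
\[
\beta=\|\Sigma\|^{1/2},\qquad \gamma=\frac{\alpha}{2(\beta+\|\y\|_\infty)}\leqslant\frac12 .
\]

\begin{Theorem}\label{th:main}
Suppose Assumptions \ref{as:1} to \ref{as:3} hold. Let $0<\delta<1$, $0<\eta\leqslant1/2$ and
\[
n\geqslant n_0=\frac{128N^2}{\lambda^2}\ln\frac{4N^2}{\delta}.
\]
Then, with probability at least $1-\delta$,
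\begin{equation}\label{eq:main}
\|\e_t\|\leqslant\Big(1-\frac{\eta\lambda}{2N}\Big)^{t}\|\e_0\|
\end{equation}
holds simultaneously for all $t$ in case \textup{(a)}, and for all $t\leqslant\gamma/\eta$ in cases \textup{(b)} and \textup{(c)}.

In particular, \eqref{eq:claim} holds at $t=t^{(k)}$ whenever $\eta\leqslant\kappa\lambda/N$, where $\kappa=1$ in case \textup{(a)} and $\kappa=\min\{1,2\gamma N/T\}$ in cases \textup{(b)} and \textup{(c)}.
\end{Theorem}

Appendix~\ref{app:main} contains the whole proof.

\begin{Remark}[Comparison with the original statement]
The last sentence of Theorem~\ref{th:main} is the theorem of \citet{yue} with explicit constants. We have $\kappa\geqslant2\gamma/T$, a bound that does not involve $N$, $\lambda$, $n$ or $\delta$. Also $\kappa=1$ as soon as $N\geqslant T/(2\gamma)$. For $\Sigma=\I$, labels in $[-1,1]$ and their experimental grid with $T=2000$, this means $N\geqslant4000$. Since \eqref{eq:main} bounds the norm, it gives \eqref{eq:claim} with exponent $2t$ in place of $t$.
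\end{Remark}

\begin{Remark}[Longer runs of gradient descent]\label{rem:long}
In case (c), the proof gives \eqref{eq:main} for as long as every neuron stays within $\alpha\lambda/(16N)$ of its broadcast value. This covers the conditional statement reached by the original proof, which assumes a radius $O(\delta\alpha\lambda/N)$. If $n\geqslant(2N/(\gamma\lambda))^2n_0$, the neurons never leave this ball, and \eqref{eq:main} holds for all $t$. This recovers the width of order $N^4/\lambda^4$, up to logarithms, of \citet{song}.
\end{Remark}

The original statement does not say what its hidden constants depend on. In cases (b) and (c) we do not prove it with constants independent of the grid, because that version is false.

\begin{Theorem}\label{th:lower}
Let $N=2$, $\x_1=(\cos\theta,\sin\theta)$, $\x_2=(\cos\theta,-\sin\theta)$, $\y=(1,-1)$ and $\Sigma=\I$. Let $\theta\downarrow0$ with $0<\eta=O(\lambda)$, $n\lambda^2\to\infty$ and $n\lambda^4\to0$. Then, in each of cases \textup{(b)} and \textup{(c)}, with probability at least $2/3-o(1)$, inequality \eqref{eq:claim} fails for every $t$ with $9\leqslant\eta\lambda t\leqslant10$.
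\end{Theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{Remark}[The dependence is necessary]\label{rem:nec}
For fixed $\delta$, these widths eventually satisfy the original width condition, whatever its constant. Yet \eqref{eq:claim} fails for any grid inside the stated range. So the dependence on $T$ cannot be removed, and the power $\lambda^{-4}$ in Remark~\ref{rem:long} cannot be lowered. The end of Appendix~\ref{app:lower} shows that the dependence on $\gamma$ cannot be removed either, even for $T=1$.
\end{Remark}

\section{Conclusion and Future Work}

The convergence theorem for NTK-FL follows from one observation: if each neuron moves by at most $R$, its activation lies between two threshold functions of its initial value. We have not optimized the range $t\leqslant\gamma/\eta$. Like the original theorem, ours assumes Gaussian weights at the start of the round. Training does not in general preserve this law, so a guarantee over many rounds needs a further argument.

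\appendix

\section{Proof of Theorem \ref{th:main}}\label{app:main}

We use the inequality of \citet{hoeffding} in this form: an average of $n$ independent indicators deviates from its mean by more than $s$ in a given direction with probability at most $\exp(-2ns^2)$.

\begin{Lemma}\label{lem}
Let $\eps>0$, $R=\alpha\eps/2$ and $\B=\{\w:\|\vv_r-\vv_r^0\|\leqslant R\text{ for all }r\}$. With probability at least $1-2N^2\exp(-n\eps^2/2)$, for all $\w,\w'\in\B$, every entry of $\J(\w)\J(\w')^\top-\HH_\infty$ lies in $[-\eps,\eps]$.
\end{Lemma}

\begin{proof}
Fix $i,j$ and let $z_r=\min\{\langle\vv_r^0,\x_i\rangle,\langle\vv_r^0,\x_j\rangle\}$. The $(i,j)$ entry equals $\langle\x_i,\x_j\rangle(\hat p-p)$. Here $p=\PP(z_1\geqslant0)$, and $\hat p$ is the fraction of neurons active on $\x_i$ under $\w$ and on $\x_j$ under $\w'$. For all $\w,\w'\in\B$,
\[
\frac1n\sum_{r=1}^n\ind(z_r\geqslant R)\;\leqslant\;\hat p\;\leqslant\;\frac1n\sum_{r=1}^n\ind(z_r\geqslant-R).
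\]
Both Gaussians defining $z_r$ have density at most $1/(\sqrt{2\pi}\alpha)$. So $z_r$ lies in a given interval of length $R$ with probability at most $2R/(\sqrt{2\pi}\alpha)\leqslant\eps/2$, and the two outer averages have means within $\eps/2$ of $p$. By Hoeffding's inequality, the left one is at least $p-\eps$ and the right one is at most $p+\eps$, except with probability $2\exp(-n\eps^2/2)$. Take a union bound over $i,j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Put $\eps=\lambda/(8N)$, $\ell=\ln(4N^2/\delta)$ and $q=1-\eta\lambda/(2N)$. The width condition says $\sqrt{2\ell}\leqslant\eps\sqrt n$, so the event of Lemma~\ref{lem} fails with probability at most $\delta/2$.

For $z=\langle\vv_r^0,\x_i\rangle$ and real $s$, we have $\E\exp(sc_r\sigma(z))\leqslant\E\cosh(sz)\leqslant\exp(s^2\beta^2/2)$. By independence and Chernoff's bound, $|f(\w_0;\x_i)|\leqslant\beta\sqrt{2\ell}$ for all $i$, except with probability $2N\exp(-\ell)\leqslant\delta/2$. We work on these two events. The rest is deterministic.

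\emph{The length of a step.} If $\|\h\|\leqslant\|\e_0\|$, a step $-\frac\eta N\J(\w)^\top\h$ moves each neuron by at most
\begin{equation}\label{eq:move}
\frac{\eta\|\h\|_1}{N\sqrt n}\leqslant\frac{\eta\|\h\|}{\sqrt{Nn}}\leqslant\eta(\beta+\|\y\|_\infty)\sqrt{\frac{2\ell}{n}}\leqslant\frac{\eta R}{\gamma}.
\end{equation}
So up to $\gamma/\eta$ such steps from $\w_0$ stay in $\B$.

\emph{The effect of a step.} Suppose $\w$ and $\w'=\w-\J(\w)^\top\h$ both lie in $\B$. Since $\sigma(b)-\sigma(a)=(b-a)\int_0^1\ind(a+s(b-a)\geqslant0)\,ds$, we have exactly
\begin{equation}\label{eq:secant}
\f(\w')=\f(\w)-\K\h,\qquad \K=\int_0^1\J\big(\w+s(\w'-\w)\big)\J(\w)^\top ds .
\end{equation}
As $\B$ is convex, Lemma~\ref{lem} gives $\|\K-\HH_\infty\|\leqslant N\eps=\lambda/8$. Likewise $\|\HH-\HH_\infty\|\leqslant\lambda/8$. The entries of $\HH_\infty$ and $\HH$ lie in $[-1,1]$, so their spectra lie in $[\lambda,N]$ and $[7\lambda/8,N]$, respectively. We will also use $\exp(-7x/8)\leqslant1-3x/4$ for $0\leqslant x\leqslant1/4$.

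\emph{Case \textup{(a)}.} We have $\|\exp(-\eta\HH/N)\|\leqslant\exp(-7\eta\lambda/(8N))\leqslant q$. Hence $\|\g_t\|\leqslant q^t\|\e_0\|$ for all $t$.

\emph{Case \textup{(b)}.} Let $\eta t\leqslant\gamma$ and $\tau=\eta t\lambda/N\leqslant1/4$. By case (a) and \eqref{eq:move}, $\w_t\in\B$. Apply \eqref{eq:secant} once, from $\w_0$ to $\w_t$:
\[
\e_t=(\I-\K\M)\e_0,\qquad \M=\frac\eta N\sum_{u=0}^{t-1}\exp(-\eta u\HH/N),\qquad\|\M\|\leqslant\frac{\eta t}{N}.
\]
The symmetric matrix $\HH\M$ has eigenvalues $\mu\sum_{u<t}\exp(-u\mu)$, where $\mu$ ranges over the eigenvalues of $\eta\HH/N$. Each is at most $t\mu\leqslant1$. Each is at least $1-\exp(-t\mu)$, because $\mu\geqslant1-\exp(-\mu)$. Therefore
\[
\|\I-\K\M\|\leqslant\|\I-\HH\M\|+\|\HH-\K\|\,\|\M\|\leqslant\exp\Big(-\frac{7\tau}8\Big)+\frac\tau4\leqslant1-\frac\tau2\leqslant q^t,
\]
where the last step is Bernoulli's inequality.

\emph{Case \textup{(c)}.} Suppose \eqref{eq:main} holds up to time $t$, and $\eta(t+1)\leqslant\gamma$. Then $\w_t,\w_{t+1}\in\B$ by \eqref{eq:move}. So \eqref{eq:secant} gives $\e_{t+1}=(\I-\frac\eta N\K)\e_t$, and
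\begin{equation}\label{eq:gd}
\Big\|\I-\frac\eta N\K\Big\|\leqslant\Big\|\I-\frac\eta N\HH_\infty\Big\|+\frac{\eta\lambda}{8N}=1-\frac{7\eta\lambda}{8N}\leqslant q .
\end{equation}
This proves \eqref{eq:main} by induction.

Finally, $\eta\leqslant\kappa\lambda/N$ implies $\eta\leqslant1/2$. In cases (b) and (c) it also implies $\eta T\leqslant2\gamma\lambda\leqslant\gamma$. Thus \eqref{eq:main} holds on the whole grid, and in particular at $t^{(k)}$. Squaring and using $q^{2t}\leqslant q^t$ gives \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:long}]
Inequality \eqref{eq:gd} needs only $\w_t,\w_{t+1}\in\B$, and $R=\alpha\lambda/(16N)$. This is the first claim. Now let $n\geqslant s^2n_0$ with $s=2N/(\gamma\lambda)$. Under the induction hypothesis, the computation \eqref{eq:move} bounds the movement at step $u$ by $\eta Rq^u/(s\gamma)$. These bounds sum over $u\geqslant0$ to $R$, so the induction continues for all $t$.
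\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

To fit the labels, the difference $D(\w)=f(\w;\x_1)-f(\w;\x_2)$ must approach $2$. We show that it stays small. Writing $\vv_r=(a_r,b_r)$, we have
\begin{equation}\label{eq:D}
D(\w)=\frac{2\sin\theta}{\sqrt n}\sum_{r=1}^nc_rs_rb_r,
\end{equation}
where $s_r\in[0,1]$ is the slope of $\sigma$ between $\langle\vv_r,\x_1\rangle$ and $\langle\vv_r,\x_2\rangle$. We take $s_r=1$ for a neuron active on both inputs and $s_r=0$ for one active on neither.

\begin{proof}[Proof of Theorem \ref{th:lower}]
Implied constants below are deterministic and independent of $\theta$, $n$ and $t$. The off-diagonal entry of $\HH_\infty$ is $(\frac12-\frac\theta\pi)\cos2\theta$, so $\lambda\sim\theta/\pi$. Take $\alpha=1$ and $\eps=72/(\lambda\sqrt n)$. Then
\[
\eps\to0,\qquad n\eps^2\to\infty,\qquad \theta+\eta=o(\eps).
\]
Since $\E\|\e_0\|^2=3$, Markov's inequality gives $\|\e_0\|\leqslant3$ with probability at least $2/3$. We work on this event and on that of Lemma~\ref{lem}, which has probability $1-o(1)$.

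Both updates have the form $\w_{u+1}=\w_u-\frac\eta2\J(\hat\w_u)^\top\h_u$. The pair $(\hat\w_u,\h_u)$ is $(\w_0,\g_u)$ in case (b) and $(\w_u,\e_u)$ in case (c). We show by induction, on one further event of probability $1-o(1)$, that
\begin{equation}\label{eq:ind}
\|\h_t\|\leqslant5\quad\text{and}\quad|D(\w_t)|\leqslant\tfrac12\qquad\text{for all }t\leqslant10/(\eta\lambda).
\end{equation}
Fix such a $t$ and assume $\|\h_u\|\leqslant5$ for all $u<t$.

\emph{The sum of the residuals.} Up to time $t$, each neuron moves by at most $5\eta t/\sqrt{2n}\leqslant\eps/2$, so the weights stay in $\B$. Hence, for $u<t$, we have $\h_{u+1}=(\I-\frac\eta2\K_u)\h_u$ with every entry of $\K_u$ equal to $\frac12+O(\eps)$. In case (c) this follows from \eqref{eq:secant} and Lemma~\ref{lem}. In case (b) it follows from $\K_u=\HH+O(\eta)$. The sum $m_u$ of the two coordinates of $\h_u$ thus obeys $m_{u+1}=(1-\eta/2)m_u+O(\eta\eps)$. Consequently
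\begin{equation}\label{eq:m}
|m_u|\leqslant3\sqrt2\,(1-\eta/2)^u+O(\eps)\qquad(u\leqslant t).
\end{equation}

\emph{Few slopes change.} A neuron active on neither input under $\hat\w_u$ does not move at step $u$. One active on both moves by $O\big(\eta(|m_u|+\theta)/\sqrt n\big)$. By \eqref{eq:m}, these bounds sum over $u<t$ to $O\big(\eps/(\theta\sqrt n)\big)$, which is at most $C\eps^2$ for a constant $C$. Define
\[
U=\{r:\ |a^0_r|\cos\theta\leqslant|b^0_r|\sin\theta+C\eps^2\}.
\]
For $r\notin U$, the two initial preactivations have the same sign and exceed $C\eps^2$ in absolute value. By induction on $u$, they keep that sign up to time $t$, so $s_r$ does not change.

\emph{The difference stays small.} Every coordinate $b_r$ moves by $O(\eta t\theta/\sqrt n)=O(1/\sqrt n)$. Hence \eqref{eq:D} gives
\[
|D(\w_t)|\leqslant O(\theta)+Z,\qquad Z=|D(\w_0)|+\frac{2\theta}{\sqrt n}\sum_{r\in U}|b_r^0| .
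\]
The variable $Z$ does not depend on $t$. Without any conditioning on the events above, $\E D(\w_0)^2\leqslant4\theta^2$ and $\PP(r\in U\mid b_r^0)=O(\theta|b_r^0|+\eps^2)$. Therefore
\[
\E Z=O\big(\theta+\theta^2\sqrt n+\theta\sqrt n\,\eps^2\big)=O\big(\theta+\theta^2\sqrt n+\eps\big)\to0 .
\]
The further event is $\{Z\leqslant1/4\}$. On it, $|D(\w_t)|\leqslant1/2$ for small $\theta$. In case (b), $\|\h_t\|\leqslant\|\e_0\|\leqslant3$. In case (c), $\|\h_t\|^2=\frac12\big(m_t^2+(D(\w_t)-2)^2\big)\leqslant25$ by \eqref{eq:m}. This proves \eqref{eq:ind}.

Now let $9\leqslant\eta\lambda t\leqslant10$. Then $\|\e_t\|^2\geqslant\frac12(D(\w_t)-2)^2\geqslant9/8$, while the right side of \eqref{eq:claim} is at most $9\exp(-9/4)<1$.
\end{proof}

\begin{proof}[Proof of the last claim of Remark \ref{rem:nec}]
Keep the same inputs and $\Sigma$, and fix $\theta$ so small that $\lambda>8\theta^2$. Fix any $n$ and any $0<\eta\leqslant1/2$, and take $\y=(L,-L)$. Cases (b) and (c) share their first step, which moves each $b_r$ by at most $\eta\theta\|\e_0\|/\sqrt{2n}$. By \eqref{eq:D},
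\[
\|\e_1\|\geqslant\frac{2L-|D(\w_1)|}{\sqrt2}\geqslant\sqrt2L-\theta\sqrt{\frac2n}\sum_{r=1}^n|b_r^0|-\eta\theta^2\|\e_0\| .
\]
As $L\to\infty$ we have $\|\e_0\|\sim\sqrt2L$. So, for every initialization, $\liminf\|\e_1\|^2/\|\e_0\|^2\geqslant1-2\eta\theta^2>1-\eta\lambda/4$. Thus \eqref{eq:claim} fails at $t=1$ with probability tending to one.
\end{proof}

\end{document}
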